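# THREE COVARIANCES WITH RANK-TWO COMMUTATORS CAN NEED ⌈(m−1)/4⌉ FACTORS IN EVERY SHARED BASIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gaussian class models can be made economical by applying one affine map to all classes and giving each class a diagonal-plus-low-rank (DPLR) covariance. Commutator ranks bound the required DPLR rank from below and have been proposed as a guide to choosing it. We show that they can stay bounded while the required rank grows linearly with the dimension $m$. For explicit triples of covariances with commutator rank two, we determine every attainable rank profile. The least common rank is exactly $\lceil (m-1)/4\rceil$, and reversing one sign lowers it to one. The lower bound persists on an open set and, for large $m$, exceeds the parameter count of about $0.184m$. No triple needs more than $\lceil (m-1)/3\rceil$. For $K$ classes, we construct families with commutator rank at most six that need rank at least $m-2-2m\sqrt{(2+\log m)/K}$, even for approximation within a prescribed Kullback–Leibler divergence. This gap to $m$ is optimal up to a factor $O(\sqrt{\log m})$. For two classes under a shared orthogonal map, the worst-case rank is exactly $\lfloor m/2\rfloor$.

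## 1 INTRODUCTION

Factor analysis writes a covariance matrix as a positive diagonal matrix plus a positive semidefinite matrix of small rank (Ledermann, 1937; Ning et al., 2015). Common principal components and their descendants instead seek directions shared by several covariances (Flury, 1984; Wang et al., 2026). The CorTG model for correlation matrices combines the two ideas: all classes pass through one invertible transport, and each class has its own DPLR Gaussian head (Anonymous, 2026).

For affine transports, Anonymous (2026, Theorem 3.4) proves that the common head rank is at least $\kappa_{\mathrm{nc}}/8$, where $\kappa_{\mathrm{nc}}$ is the largest rank of a commutator of relative covariances. When $\kappa_{\mathrm{nc}}=0$, rank zero suffices. An experiment in that work also finds that the bound predicts the correct rank. It is therefore natural to ask whether small commutator rank guarantees small DPLR rank.

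In a fixed basis, a diagonal matrix *minus* a rank-one term can need $m-1$ factors (Reiersøl, 1941). A shared change of basis removes this obstruction completely for one or two classes. We show that for three classes, a quarter of it can survive every change of basis. The proof uses the sign of the low-rank term, which the commutator bound ignores. The paper makes three contributions, all for shared affine transports.

- **An exactly solved family of triples.** Let $T$ be diagonal with distinct positive entries, and let $u$ have nonzero entries and $\|u\|<1$. The triple $(I-uu^\top,T,T^2)$ has $\kappa_{\mathrm{nc}}=2$ for $m\ge2$. It admits DPLR ranks $(r_0,r_1,r_2)$ if and only if $r_0+2r_1+r_2\ge m-1$.
- **Almost full rank for many classes.** When $K/\log m\to\infty$, families with $\kappa_{\mathrm{nc}}\le6$ can need rank $(1-o(1))m$, even approximately. When $K>m(m-1)$, families with $\kappa_{\mathrm{nc}}\le2$ can need the maximum rank $m-1$.
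- **Limits on further improvement.** We give upper bounds for all families, determine the worst case for two classes under orthogonal maps, and show that the best constant in the commutator bound is $6$.

## 2 PRELIMINARIES

This section fixes the notation and recalls the two available lower bounds.

**Shared DPLR rank.** Let
$$\mathfrak S_r=\{\mathrm{Diag}(v)+UU^\top: v\in\mathbb R^m_{++},\ U\in\mathbb R^{m\times r}\}.$$
A *family* is a tuple $\Sigma=(\Sigma_1,\dots,\Sigma_K)$ of real positive-definite $m\times m$ matrices. Triples are indexed by $0,1,2$. For a profile $\mathbf r=(r_k)$ of nonnegative integers, $\mathcal M_{\mathbf r}$ is the set of families for which some $B\in\mathrm{GL}(m)$ gives $B\Sigma_kB^\top\in\mathfrak S_{r_k}$ for all $k$. We write $r_*(\Sigma)$ for the least $r$ with $\Sigma\in\mathcal M_{(r,\dots,r)}$. Subtracting $\lambda_{\min}(\Sigma_k)I$ from each class shows that $r_*\le m-1$.

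Inversion reverses the Loewner order, and $P^{-1}-\Delta^{-1}=P^{-1}(\Delta-P)\Delta^{-1}$. Hence, for $P\succ0$ and diagonal $\Delta$,
$$\Delta-P\succeq0,\quad \operatorname{rank}(\Delta-P)\le r\quad\Longrightarrow\quad P^{-1}\in\mathfrak S_r.\tag{1}$$

**Commutator rank.** With $R_{k|a}=\Sigma_k\Sigma_a^{-1}$, put
$$\Omega_{ij|a}=[R_{i|a},R_{j|a}]\,\Sigma_a=\Sigma_i\Sigma_a^{-1}\Sigma_j-\Sigma_j\Sigma_a^{-1}\Sigma_i,\qquad \kappa_{\mathrm{nc}}=\max_{a,i,j}\operatorname{rank}\Omega_{ij|a}.$$
Each $\Omega_{ij|a}$ is skew-symmetric, so its rank is even. It vanishes if two indices coincide.

**Parameter count.** The shared basis has $m(m-1)$ parameters up to scaling. Counting as in Ledermann (1937), $\mathcal M_{(r,\dots,r)}$ can have interior only if
$$m(m-1)+K\Big(m+mr-\binom r2\Big)\ge K\binom{m+1}2.\tag{2}$$
For $K=3$, the threshold is asymptotically $(1-\sqrt{2/3})m\approx0.184m$. This count gives no bound for any particular family.

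## 3 METHODOLOGY

Both constructions subtract rank-one terms from diagonal covariances. This keeps the commutator rank bounded but is expensive to reproduce with positive semidefinite corrections.

### 3.1 Downdated Triples

**Construction.** Call $(T,u)$ *admissible* if $T=\mathrm{Diag}(t_1,\dots,t_m)$ has distinct positive entries, every entry of $u$ is nonzero, and $\|u\|<1$. Define
$$\Sigma^\pm=(I\pm uu^\top,\ T,\ T^2).\tag{3}$$
A *downdated triple* is a triple congruent to some $\Sigma^-$. The three matrices in (3) may be arbitrarily close to the identity.

**Nonnegative decompositions.** A DPLR model of $\Sigma^-$, together with the term $uu^\top$, expresses $I,T,T^2$ as nonnegative combinations of common rank-one matrices. We show that a short decomposition of this kind must leave some coordinate untouched by every class-specific term. The vector $u$ touches all coordinates, so the decomposition must be long.

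### 3.2 Downdated Projectors

**Construction.** Let $c_k\in\mathbb R^m$ have entries $c_{ki}=1/(k+i)$. Choose sets $Z_k\subset\{1,\dots,m\}$ of a common size $q<m$. With $\Pi_k$ the orthogonal projector onto $V_k$, define
$$V_k=\{x: c_k^\top x=0,\ x_i=0\text{ for }i\in Z_k\},\qquad \Sigma_k=\Pi_k+\varepsilon I.\tag{4}$$
Each $\Sigma_k$ is a positive diagonal matrix minus a rank-one projector.

**Limited sharing.** A vector orthogonal to many $c_k$ has large support, whereas a vector vanishing on many random sets $Z_k$ has small support. No shared basis vector can therefore serve many classes.

### 3.3 Theoretical Analysis

We begin with the best form of the commutator bound. The inequality is a version of Strassen's (1983) argument and does not depend on the sign of the low-rank term.

**Proposition 3.1 (Sharp commutator bound).** *Suppose $B\Sigma_kB^\top=D_k+E_k$, where $B\in\mathrm{GL}(m)$, $D_k$ is positive diagonal, and $E_k$ is symmetric of rank at most $r_k$. Then*
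$$\operatorname{rank}\Omega_{ij|a}\le2(r_i+r_j+r_a).$$
*Consequently $r_*\ge\lceil\kappa_{\mathrm{nc}}/6\rceil$. For each $r\ge1$, some triple of order $6r$ has $\kappa_{\mathrm{nc}}=6r$ and $r_*=r$.*

The next result supplies an obstruction that does depend on the sign.

**Theorem 3.2 (Rigidity of short decompositions).** *Let $T=\mathrm{Diag}(t_1,\dots,t_m)$ have distinct positive entries. Suppose finitely many $w_\ell\in\mathbb R^m$ and nonzero $p_\ell=(p_{\ell0},p_{\ell1},p_{\ell2})\in\mathbb R^3_{\ge0}$ satisfy*
$$T^k=\sum_\ell p_{\ell k}\,w_\ell w_\ell^\top,\qquad k=0,1,2.\tag{5}$$
*Let $n_{01}$ count the terms with $(p_{\ell0},p_{\ell1})\ne0$, and let $n_{12}$ count those with $(p_{\ell1},p_{\ell2})\neq0$. Call coordinate $i$ rigid if $p_\ell$ is proportional to $(1,t_i,t_i^2)$ whenever $w_{\ell i}\ne0$. Then at least $3m-n_{01}-n_{12}$ coordinates are rigid.*

For downdated triples, this obstruction is the only one.

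**Theorem 3.3 (Exact rank profiles).** *Let $m\ge2$ and let $(T,u)$ be admissible. For every profile $\mathbf r=(r_0,r_1,r_2)$,*
$$\Sigma^-\in\mathcal M_{\mathbf r}\iff\Sigma^-\in\overline{\mathcal M_{\mathbf r}}\iff r_0+2r_1+r_2\ge m-1.\tag{6}$$
*Moreover,*
$$\kappa_{\mathrm{nc}}(\Sigma^+)=\kappa_{\mathrm{nc}}(\Sigma^-)=2,\qquad r_*(\Sigma^+)=1,\qquad r_*(\Sigma^-)=\Big\lceil\frac{m-1}4\Big\rceil.$$

Because (6) covers the closure, every triple in some neighborhood of $\Sigma^-$ needs rank at least $\lceil(m-1)/4\rceil$. For large $m$, the rank suggested by (2) therefore fails on an open set of triples.

With more classes, the required rank approaches $m$ and the obstruction tolerates large approximation errors.

**Theorem 3.4 (Many classes).** *Fix $m\ge2$, $K\ge1$ and $\Lambda\ge1$. There is a family $\Sigma$ with $\kappa_{\mathrm{nc}}(\Sigma)\le6$ such that every family $\widehat\Sigma$ satisfying*
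$$\Lambda^{-1}\Sigma_k\preceq\widehat\Sigma_k\preceq\Lambda\Sigma_k,\qquad k=1,\dots,K,\tag{7}$$
*has*
$$r_*(\widehat\Sigma)\ge m-2-2m\sqrt{\frac{2+\log m}{K}}.\tag{8}$$
*If $K>m(m-1)$, one can choose $\Sigma$ with $\kappa_{\mathrm{nc}}(\Sigma)\le2$ so that (7) forces $r_*(\widehat\Sigma)=m-1$.*

Suppose the Kullback–Leibler (KL) divergence from each true class to its model is at most $C$. Then each eigenvalue $\lambda$ of $\widehat\Sigma_k^{-1}\Sigma_k$ satisfies $\lambda-1-\log\lambda\le2C$, which implies (7) with $\Lambda$ depending only on $C$. Theorem 3.4 thus holds for any KL tolerance fixed before the family is chosen.

The following bounds show how close these examples come to the worst case.

**Proposition 3.5 (Universal upper bounds).**

*(a) Every triple lies in $\mathcal M_{\mathbf r}$ when $r_0+r_1+r_2\ge m-1$. In particular, $r_*\le\lceil(m-1)/3\rceil$.*

*(b) Every family of $K$ covariances has $r_*\le m-\lfloor m/g\rfloor$, where $g=\lceil\sqrt{2K}\rceil+1$.*

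By (b) and $r_*\le m-1$, the saving $m-r_*$ is always at least a constant multiple of $1+m/\sqrt K$. The saving allowed by (8) is within a factor $O(\sqrt{\log m})$ of this.

Anonymous (2026) also considers Householder mixing, which is orthogonal. Two classes need rank zero under an arbitrary shared linear map, but a single orthogonal map behaves differently.

**Corollary 3.6 (Orthogonal transport).** *For every pair of covariances, some orthogonal $Q$ puts both $Q\Sigma_1Q^\top$ and $Q\Sigma_2Q^\top$ in $\mathfrak S_{\lfloor m/2\rfloor}$. For each $m\ge2$, no smaller common rank works for all pairs.*

Appendix A discusses earlier work, and Appendix B contains the proofs.

## 4 EXAMPLES

**Equicorrelated classes.** Take $u=\sqrt\varepsilon\,\mathbf1$ with $0<\varepsilon<1/m$. Then $\Sigma^-$ consists of two diagonal classes and one class with a small constant negative correlation. Table 1 evaluates the bounds at $m=d(d-1)/2$ for the matrix orders $d$ in the benchmarks of Anonymous (2026).

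Table 1: Rank bounds for three classes. Entries are computed from the formulas above.

| $d$ | $m$ | Commutator bound for $\Sigma^-$ | Cap on $\lceil\kappa_{\mathrm{nc}}/6\rceil$ for any triple | Parameter count (2) | Exact $r_*(\Sigma^-)$ | Upper bound for all triples |
|---|---|---|---|---|---|---|
| 5 | 10 | 1 | 2 | 2 | **3** | 3 |
| 10 | 45 | 1 | 8 | 8 | **11** | 15 |
| 13 | 78 | 1 | 13 | 14 | **20** | 26 |

For $d=3,4,5$, Theorem 3.3 meets Proposition 3.5(a), so the worst-case ranks are exactly $1,2,3$.

**Consequences for rank selection.** The robust diagnostic of Anonymous (2026, Proposition B.15) uses commutator singular values beyond the first $8r$. It vanishes on (3) and (4) for every $r\ge1$. Both constructions are fitted exactly by rank-one heads if the low-rank term may be negative, or if the DPLR form is imposed on precision matrices.

## 5 CONCLUSION

Under a shared affine transport, the commutator bound can be improved from $\kappa_{\mathrm{nc}}/8$ to $\kappa_{\mathrm{nc}}/6$, but it cannot be turned into an estimate of the DPLR rank. Triples with commutator rank two can need one factor or $\lceil(m-1)/4\rceil$ factors, and larger families with bounded commutator rank can need almost $m$. We have not determined the worst case over all triples for general $m$, which lies between $\lceil(m-1)/4\rceil$ and $\lceil(m-1)/3\rceil$. We also leave open whether the logarithm in (8) is necessary. The lower bounds make no claim about nonlinear transports.

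## A RELATED WORK

**Minimum-rank factor analysis.** Reiersøl (1941) showed that a covariance with an entrywise positive inverse needs $m-1$ factors in the given basis; see Ning et al. (2015). That theorem is the source of our use of negative rank-one terms. Its sign pattern is not preserved by a change of basis, so it gives no bound on $r_*$. The closest result allowing a shared basis is the commutator bound of Anonymous (2026). It is stated there only as a necessary condition, and our results do not contradict it.

**Commutators and rank.** Strassen (1983) bounded tensor rank through commutators, and the alternating identity (11) below is the one behind his equations. Degani et al. (2005) bounded the size of commuting extensions by commutator rank. Wang & Jiang (2021) studied limits and restrictions of simultaneously diagonalizable forms. In the converse direction, Elek & Grabowski (2017) proved that a fixed number of self-adjoint matrices with commutators of rank $o(m)$ become commuting after changes of rank $o(m)$. Their changes carry no sign constraint. Theorem 3.3 shows that the analogous statement for positive semidefinite residuals is false.

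**Shared components and rigidity.** Decompositions of the form (5) are the model of multi-context principal component analysis (Wang et al., 2026). Theorem 3.2 is close in spirit to the result of Fan & Pall (1957) that a normal matrix and a normal principal submatrix of codimension one have collinear unshared eigenvalues.

**Borrowed techniques.** The random sets in Theorem 3.4 come from the usual first-moment construction of dispersers. The characteristic-class argument for Proposition 3.5(b) follows the method used for Rattray-type theorems (Blagojević & Karasev, 2012).

## B PROOFS OF FORMAL RESULTS

### B.1 Sharp commutator bound

*Proof of Proposition 3.1.* Congruence replaces $\Omega_{ij|a}$ by $B\Omega_{ij|a}B^\top$, so assume $B=I$. The difference $\Sigma_a^{-1}-D_a^{-1}$ has rank at most $r_a$. Replacing one factor at a time gives
$$\Sigma_i\Sigma_a^{-1}\Sigma_j=D_iD_a^{-1}D_j+F,\qquad\operatorname{rank}F\le r_i+r_j+r_a.$$
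Thus $\Omega_{ij|a}=F-F^\top$, which proves the inequality.

The $2\times2$ matrices $I$, $\mathrm{Diag}(1,2)$ and $I+\mathbf1\mathbf1^\top$ are not simultaneously diagonalizable by congruence, since the last two do not commute. So in any ordering, $\Omega_{12|0}$ is nonzero and has rank two. Take the direct sum of $r$ copies of each of the three cyclic orderings. Each class lies in $\mathfrak S_r$, and $\kappa_{\mathrm{nc}}=6r$. □

### B.2 Limits of shared models

**Lemma B.1.** *Every tuple in $\overline{\mathcal M_{\mathbf r}}$, including singular ones, can be written as*
$$\Sigma_k=\sum_{j=1}^m y_{jk}w_jw_j^\top+U_kU_k^\top,\qquad\|w_j\|=1,\quad y_{jk}\ge0,\quad U_k\in\mathbb R^{m\times r_k}.$$

*Proof.* For a member of $\mathcal M_{\mathbf r}$, take the $w_j$ to be the normalized columns of $B^{-1}$. Since $\operatorname{tr}\Sigma_k=\sum_jy_{jk}+\|U_k\|_F^2$, all parameters are bounded along a convergent sequence of families. Pass to a subsequence on which they converge. □

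### B.3 Rigidity of short decompositions

*Proof of Theorem 3.2.* Define linear forms on $\mathbb R^m$ by
$$\varphi_\ell(x)=w_\ell^\top(p_{\ell0}Tx-p_{\ell1}x),\qquad\psi_\ell(x)=w_\ell^\top(p_{\ell1}Tx-p_{\ell2}x).$$
By (5), $\sum_\ell\varphi_\ell(x)w_\ell=0$ and $\sum_\ell\psi_\ell(x)w_\ell=0$ for all $x$. Only the terms counted by $n_{01}$ can have $\varphi_\ell\ne0$. Their vectors span $\mathbb R^m$, so their space of linear relations has dimension $n_{01}-m$. Hence $x\mapsto(\varphi_\ell(x))_\ell$ has rank at most $n_{01}-m$. Likewise, $x\mapsto(\psi_\ell(x))_\ell$ has rank at most $n_{12}-m$. The common kernel $\mathcal X$ of all these forms satisfies
$$\dim\mathcal X\ge3m-n_{01}-n_{12}.$$
The supports of vectors in $\mathcal X$ cover at least $\dim\mathcal X$ coordinates. It suffices to show that each such coordinate is rigid.

Fix $x\in\mathcal X$ and $\tau\in\mathbb C$ with $\operatorname{Re}\tau<0<\operatorname{Im}\tau$. Put
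$$z=(T-\tau I)^{-1}x,\qquad\zeta=(1,\tau,\tau^2),\qquad h_\ell=(w_\ell^\top z,\ w_\ell^\top Tz,\ w_\ell^\top T^2z).$$
From $Tz=\tau z+x$ we get
$$h_\ell=(w_\ell^\top z)\,\zeta+\big(0,\ w_\ell^\top x,\ w_\ell^\top(T+\tau I)x\big).$$
Expanding the $3\times3$ determinants gives
$$\det(p_\ell,\zeta,h_\ell)=\tau\varphi_\ell(x)-\psi_\ell(x)=0,\tag{9}$$
$$\det(p_\ell,\zeta,\bar\zeta)=(\bar\tau-\tau)\gamma_\ell,\qquad\gamma_\ell=p_{\ell0}|\tau|^2-2p_{\ell1}\operatorname{Re}\tau+p_{\ell2}>0.\tag{10}$$
The positivity of $\gamma_\ell$ is where $p_\ell\ge0$ enters.

By (10), $p_\ell$ and $\zeta$ are linearly independent. By (9), we can then write $h_\ell=\alpha_\ell p_\ell+\beta_\ell\zeta$. Since $p_\ell$ is real,
$$\det(p_\ell,h_\ell,\bar h_\ell)=(\bar\tau-\tau)\gamma_\ell|\beta_\ell|^2.$$
On the other hand, expanding over permutations $\sigma$ of $\{0,1,2\}$ and using (5),
$$\sum_\ell\det(p_\ell,h_\ell,\bar h_\ell)=\sum_\sigma\operatorname{sgn}(\sigma)\,z^\top T^{\sigma(1)}T^{\sigma(0)}T^{\sigma(2)}\bar z=\sum_\sigma\operatorname{sgn}(\sigma)\,z^\top T^3\bar z=0.\tag{11}$$
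Every $\beta_\ell$ is therefore zero, so the cross product $p_\ell\times h_\ell$ vanishes. Explicitly,
$$\sum_{i=1}^m\frac{w_{\ell i}\,x_i}{t_i-\tau}\;p_\ell\times(1,t_i,t_i^2)=0.$$
This holds for all $\tau$ in an open quadrant, where the functions $1/(t_i-\tau)$ are linearly independent. Thus $w_{\ell i}x_i\,p_\ell\times(1,t_i,t_i^2)=0$ for all $\ell$ and $i$. Every coordinate with $x_i\ne0$ is rigid. □

### B.4 Three operations on downdated triples

**Lemma B.2 (Reversal).** *If $(\Sigma_0,\Sigma_1,\Sigma_2)$ is downdated, so is $(\Sigma_2,\Sigma_1,\Sigma_0)$.*

*Proof.* A vector is cyclic for a symmetric matrix exactly when the eigenvalues are distinct and the vector has no zero coordinate in an eigenbasis. Congruence of (3) by $T^{-1/2}$ therefore shows that downdated triples are, up to congruence, precisely the triples
$$(G,\ I,\ H^{-1}),\qquad G=H-vv^\top\succ0,\quad v\text{ cyclic for }H.$$
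The Sherman–Morrison formula gives
$$H^{-1}=G^{-1}-v'v'^\top,\qquad v'=\frac{G^{-1}v}{\sqrt{1+v^\top G^{-1}v}}.$$
The matrices $G$ and $G+vv^\top$ generate the same Krylov spaces from $v$. So $v$ is cyclic for $G$, and $v'$ is cyclic for $G^{-1}$. Hence $(H^{-1},I,G)$ has the required form. □

**Lemma B.3 (Splitting).** *For $m\ge2$, subtracting a suitable $ww^\top$ from class $0$ of $\Sigma^-$ leaves the direct sum of a positive scalar triple and a downdated triple of order $m-1$.*

*Proof.* Write $u=(u_1,u')$. Since $\|u\|<1$, there is $\theta$ with $u_1^2<\theta<1-\|u'\|^2$. Put
$$w=\Big(\sqrt{\tfrac{1-\theta}{\theta}}\,u_1,\ -\sqrt{\tfrac{\theta}{1-\theta}}\,u'\Big).$$
Then
$$I-uu^\top-ww^\top=\Big(1-\frac{u_1^2}\theta\Big)\oplus\Big(I-\frac{u'u'^\top}{1-\theta}\Big).$$
The scalar is positive, and $u'/\sqrt{1-\theta}$ has nonzero entries and norm below one. The other two classes are already diagonal. □

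**Lemma B.4 (Quadrature).** *For $m\ge2$, $\Sigma^-\in\mathcal M_{(0,n,0)}$ with $n=\lfloor m/2\rfloor$.*

*Proof.* Apply congruence by $T^{-1}$, and then an orthogonal congruence that diagonalizes class $0$. The triple becomes
$$\big(S,\ (S+vv^\top)^{1/2},\ I\big),\qquad S=\mathrm{Diag}(s_1,\dots,s_m)\succ0,$$
for some vector $v$. The inverse of the middle matrix is
$$P=\frac1\pi\int_0^\infty(S+vv^\top+\lambda I)^{-1}\lambda^{-1/2}\,d\lambda.$$
Let $\chi(\lambda)=\prod_i(s_i+\lambda)$. For $i\ne j$, the Sherman–Morrison formula yields
$$P_{ij}=-v_iv_j\int_0^\infty\frac{\chi(\lambda)}{(s_i+\lambda)(s_j+\lambda)}\,d\nu(\lambda),\qquad d\nu=\frac{\lambda^{-1/2}\,d\lambda}{\pi\chi(\lambda)\big(1+v^\top(S+\lambda I)^{-1}v\big)}.$$
The integrand is a polynomial of degree $m-2\le2n-1$. The measure $\nu$ has positive density and finite moments through degree $m-1\ge2n-1$.

Gaussian quadrature therefore provides $n$ nodes $\lambda_\ell>0$ and weights $\omega_\ell>0$ that integrate polynomials of degree at most $2n-1$ exactly against $\nu$ (Szegő, 1975, §3.4). Define $W\in\mathbb R^{m\times n}$ by
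$$W_{i\ell}=\frac{v_i\sqrt{\omega_\ell\,\chi(\lambda_\ell)}}{s_i+\lambda_\ell}.$$
Then $P+WW^\top$ is diagonal, and (1) gives $P^{-1}\in\mathfrak S_n$. □

### B.5 Exact rank profiles

*Proof of Theorem 3.3.* Suppose $\Sigma^-\in\overline{\mathcal M_{\mathbf r}}$. Take the representation of Lemma B.1, discard terms of zero weight, and add $uu^\top$ to class $0$. This gives a decomposition (5) in which each column of each $U_k$ has weight in class $k$ only. Hence
$$n_{01}\le m+(r_0+1)+r_1,\qquad n_{12}\le m+r_1+r_2.$$
The term with vector $u$ has weight $(1,0,0)$ and full support, so no coordinate is rigid. Theorem 3.2 gives $n_{01}+n_{12}\ge3m$, and thus $r_0+2r_1+r_2\ge m-1$.

Conversely, we show by induction on $m$ that this inequality puts every downdated triple in $\mathcal M_{\mathbf r}$. The case $m=1$ is trivial. For $m\ge2$ there are three cases.

- If $r_0\ge1$, apply Lemma B.3. The triple of order $m-1$ admits the profile $(r_0-1,r_1,r_2)$ by induction. Restoring the scalar block and $ww^\top$ gives the profile $\mathbf r$.
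- If $r_2\ge1$, Lemma B.2 reduces to the previous case.
- If $r_0=r_2=0$, then $r_1\ge\lfloor m/2\rfloor$ and Lemma B.4 applies.

This proves (6) and the value of $r_*(\Sigma^-)$.

For both signs, Proposition 3.1 with profile $(1,0,0)$ gives $\kappa_{\mathrm{nc}}\le2$, since only distinct indices contribute. Also $\Omega_{02|1}=\pm[uu^\top,T]\neq0$, so $\kappa_{\mathrm{nc}}=2$ and $r_*\ge1$. Finally, all three matrices of $\Sigma^+$ lie in $\mathfrak S_1$. □

### B.6 Many classes

*Proof of Theorem 3.4.* We use (4), for which Proposition 3.1 gives $\kappa_{\mathrm{nc}}\le6$. Each $V_k$ has dimension $m-q-1$.

**Counting shared vectors.** Suppose every nonzero vector lies in at most $s$ of the spaces $V_k$. We claim that, for sufficiently small $\varepsilon$, condition (7) implies
$$r_*(\widehat\Sigma)\ge m-q-1-\frac{ms}K.\tag{12}$$
Otherwise, there are a fixed integer $r$ below this bound and a sequence $\varepsilon\to0$ with approximants in $\mathcal M_{(r,\dots,r)}$. A subsequence converges to a tuple satisfying $\Lambda^{-1}\Pi_k\preceq\widehat\Sigma_k\preceq\Lambda\Pi_k$. Its $k$th matrix has range exactly $V_k$.

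Represent the limit by Lemma B.1. Every $w_j$ with $y_{jk}>0$ lies in $V_k$. Comparing ranks shows that each $k$ has at least $m-q-1-r$ such indices $j$. Counting pairs $(j,k)$ gives $K(m-q-1-r)\le ms$, a contradiction.

**Choosing the sets.** Put
$$L=2+\log m,\qquad q=\big\lceil m\sqrt{L/K}\big\rceil,\qquad n=\big\lceil\sqrt{KL}\big\rceil.$$
If $q\ge m$, the right side of (8) is negative and identity covariances suffice. Otherwise, choose the $Z_k$ independently and uniformly among sets of size $q$.

Fix $n$ coordinates and $n$ classes. The probability that all the corresponding $Z_k$ avoid all these coordinates is at most
$$(1-q/m)^{n^2}\le e^{-qn^2/m}\le e^{-Ln}.$$
The number of such choices, possibly zero, is
$$\binom mn\binom Kn<\Big(\frac{e^2mK}{n^2}\Big)^n\le e^{Ln}.$$
We can therefore fix the sets so that no $n$ of them avoid $n$ common coordinates.

Every square submatrix of the Cauchy matrix $(c_{ki})$ is nonsingular. A nonzero vector orthogonal to $n$ of the $c_k$ thus has more than $n$ nonzero coordinates, and it cannot vanish on the $n$ corresponding sets $Z_k$. So (12) holds with $s=n-1<\sqrt{KL}$. Together with $q<m\sqrt{L/K}+1$, this gives (8).

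**The maximum rank.** If $K>m(m-1)$, take $q=0$. Any $m$ of the $c_k$ are independent, so $s=m-1$ is allowed. Then (12) gives $r_*(\widehat\Sigma)>m-2$.

In this case, any three of the $\Sigma_k$ preserve the span of their vectors $c_k$ and act as the scalar $1+\varepsilon$ on its orthogonal complement. Each $\Omega_{ij|a}$ therefore has rank at most three. Its rank is even, so $\kappa_{\mathrm{nc}}\le2$. □

### B.7 Universal upper bounds

*Proof of Proposition 3.5(a).* Use induction on $m$, the case $m=1$ being trivial. For $m\ge2$ some $r_k$ is positive, say $r_0$. Diagonalize $\Sigma_1$ and $\Sigma_2$ by one congruence, and write
$$\Sigma_0=\begin{pmatrix}a&b^\top\\ b&C\end{pmatrix}.$$
Choose $\theta$ with $b^\top C^{-1}b<\theta<a$, and put $w=(\sqrt\theta,\ b/\sqrt\theta)$. Then
$$\Sigma_0-ww^\top=(a-\theta)\oplus(C-bb^\top/\theta)\succ0.$$
Apply the induction hypothesis to the three lower blocks with profile $(r_0-1,r_1,r_2)$. □

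*Proof of Proposition 3.5(b).* We use three standard facts about the flag manifold $\mathcal F=\mathrm O(m)/\{\pm1\}^m$, its tautological line bundles $L_j$, and their first Stiefel–Whitney classes $x_j$.

1. The ring $H^*(\mathcal F;\mathbb F_2)$ is the quotient of $\mathbb F_2[x_1,\dots,x_m]$ by the elementary symmetric polynomials of positive degree (Borel, 1953).
2. In the lexicographic order $x_m>\dots>x_1$, the leading monomials of that ideal are generated by the powers $x_j^{m-j+1}$ (Cox et al., 2015, Chapter 7, §1).
3. Every continuous section of a real vector bundle with nonzero top Stiefel–Whitney class has a zero.

Let $f=\lfloor m/g\rfloor$. We may assume $f\ge2$, since $r_*\le m-1$. For $a=1,\dots,g-1$, let $F_a=\{(a-1)f+1,\dots,af\}$. Because $\binom g2\ge K$, we can assign each class to a block so that $F_a$ receives at most $g-a$ classes.

Fix $c>\max_k\|\Sigma_k^{-1}\|_2$. For $Q\in\mathrm O(m)$ and a class $k$ with block $F$ and complement $J$, put
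$$P=Q^\top\Sigma_k^{-1}Q,\qquad H=cI-P_{JJ}\succ0,\qquad M_k(Q)=P_{FF}+P_{FJ}H^{-1}P_{JF}.$$
Changing column signs of $Q$ multiplies the entry $M_k(Q)_{ij}$ by the product of the $i$th and $j$th signs. The entries with $i<j$ in $F$, taken over all classes, thus define a section of a direct sum of bundles $L_i\otimes L_j$.

The top Stiefel–Whitney class of this sum is the corresponding product of factors $x_i+x_j$. In its leading monomial, a variable $x_j$ with $j\in F_a$ has exponent at most
$$(g-a)(f-1)\le m-af\le m-j,$$
and the other variables do not appear. The class is nonzero by facts 1 and 2. By fact 3, some $Q$ makes every $M_k(Q)$ diagonal.

For this $Q$ and each class, $\Delta=M_k(Q)\oplus cI$ is diagonal, and
$$\Delta-P=\begin{pmatrix}P_{FJ}H^{-1}P_{JF}&-P_{FJ}\\-P_{JF}&H\end{pmatrix}\succeq0$$
has rank $m-f$. By (1), $Q^\top\Sigma_kQ\in\mathfrak S_{m-f}$. □

### B.8 Orthogonal transport

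*Proof of Corollary 3.6.* Apply Proposition 3.5(a) to $(I,\Sigma_1,\Sigma_2)$ with profile $(0,\lfloor m/2\rfloor,\lfloor m/2\rfloor)$. The resulting $BB^\top$ is diagonal. Normalizing the rows of $B$ makes it orthogonal and preserves both DPLR forms.

For the lower bound, take an admissible $(T,u)$, put $v=T^{-1/2}u$, and consider the pair $T^{-1}-vv^\top$ and $T$. An orthogonal model of common rank $r$ gives the profile $(r,0,r)$ for $(T^{-1}-vv^\top,I,T)$, which is congruent to $\Sigma^-$. Theorem 3.3 gives $2r\ge m-1$, so $r\ge\lfloor m/2\rfloor$. □
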